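# Sharp Adversarial Generalization Bounds for Wasserstein Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An and Gao bound the adversarial generalization gap of $p$-Wasserstein robust optimization by the Rademacher complexity of the losses, that of their gradient norms, and a remainder that does not vanish with the sample size. We determine how far this bound can be improved. We consider small radii, i.i.d. data in $\mathbb R^d$ with a log-Lipschitz density, and bounded Lipschitz losses whose average gradient norm is bounded below. For $1<p\le2$ and weakly convex losses, the last two terms can be removed at the price of a factor exponential in dimension times radius. For $d\ge5$ and $1<p<\infty$, we find the worst-case gap, up to one logarithm, over classes with $\alpha$-Hölder gradients and root-$n$ Rademacher complexity that are supported in a cube where the density is constant. At a fixed radius it is root-$n$ if and only if $\alpha=1$ and $p\le2$; otherwise it suffers from the curse of dimensionality. For $p=2$ the lower bound is attained by losses that all have the same gradient norm. Finally, for $p=2$ and unrestricted dimension, the remainder of An and Gao has the optimal order.

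## 1 Introduction

Let $\mathscr F$ be a class of losses on $\mathbb R^d$, and let an adversary move the data distribution $\mathbb P$ within a $p$-Wasserstein ball of radius $\varrho$. The learner would like to solve

$$\min_{f\in\mathscr F}\Big\{\mathcal L^{\sf adv}(f):=\sup_{\mathcal W_p(\nu,\mathbb P)\le\varrho}\mathbb E_\nu[f]\Big\}.\tag{Adv}$$

Given only the empirical distribution $\mathbb P_n$ of $n$ i.i.d. points, it solves

$$\min_{f\in\mathscr F}\Big\{\mathcal L^{\sf wo}_n(f):=\sup_{\mathcal W_p(\nu,\mathbb P_n)\le\varrho}\mathbb E_\nu[f]\Big\}.\tag{WO}$$

The error of this substitution is measured by

$$\mathrm{Gap}_n(\mathscr F;\varrho):=\mathbb E\sup_{f\in\mathscr F}\big|\mathcal L^{\sf wo}_n(f)-\mathcal L^{\sf adv}(f)\big|.$$

Let $q$ be conjugate to $p>1$, and let $\partial\mathscr F_q=\{|\nabla f|^q:f\in\mathscr F\}$. For losses with $\alpha$-Hölder gradients and non-degenerate variation, An and Gao [2, Theorem 4] bound the supremum above, with high probability, by a quantity of order

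$$\mathfrak R_n(\mathscr F)+n^{-1/2}+\varrho\,\mathfrak R_n(\partial\mathscr F_q)+\varrho^{(1+\alpha)\wedge p}.\tag{1}$$

Here $\mathfrak R_n$ is Rademacher complexity under $\mathbb P$. They interpret the third term as the price of robustness and leave its study to future work. The fourth term persists as $n\to\infty$.

We ask whether these two terms are needed. Under the assumptions of Section 2 and for small $\varrho$, we obtain three answers.

(i) For $1<p\le2$ and weakly convex losses, which include all losses with Lipschitz gradients, the gap is at most $Ce^{Cd\varrho}(\mathfrak R_n(\mathscr F)+n^{-1/2})$ (Theorem 1).

(ii) For $d\ge5$ and $1<p<\infty$, we find the worst-case gap up to a factor $\log n$, over classes of root-$n$ complexity supported in a cube where the density is constant (Theorem 2). For $p=2$ and $s=1+\alpha$ it is

$$n^{-1/2}+\min\Big\{(\varrho^d/n)^{\frac{s}{2s+(1-\alpha)d}},\ n^{-\frac{2s}{2s+d}},\ \varrho^{-1}n^{-\frac2d}\Big\},$$

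and it stays the same if $\partial\mathscr F_2$ is required to consist of a single function.

(iii) For $p=2$ and $d\ge C\varrho^{-2}\log(2n)$, the gap can have order $\varrho^{1+\alpha}$ although both complexities in (1) are root-$n$ (Theorem 3).

Thus at $p=2$ the remainder in (1) is optimal among dimension-free bounds. In the fixed-dimensional setting of (ii) it is not, and the gradient-norm complexity has no effect on the worst-case rate.

### Related Literature

*Upper bounds.* Lee and Raginsky [14], Sinha et al. [18], Le and Malick [13], and Birrell and Shen [6] control robust losses through covering numbers of $\mathscr F$ in the supremum norm. These can be much larger than Rademacher complexity under $\mathbb P$ would suggest, and they do not yield Theorem 1 (see Remark 1). Chu [9] compares adversarial and standard complexities through growth rates of the loss, with an additive term governed by the radius.

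*Lower bounds.* For pointwise perturbations, Yin et al. [19] and Awasthi et al. [4] exhibit dimension factors in the adversarial complexity of linear models and networks. Montasser et al. [16] show that finite VC dimension does not ensure proper robust learning. Our fixed-dimensional lower bound changes the exponent of $n$, and it holds for smooth losses and an everywhere positive density.

*Techniques.* Lemma 2 uses the contact-set Jacobian argument behind the Alexandrov–Bakelman–Pucci estimate and Jensen's lemma [10]. Comparing infinitely divisible vectors through their Lévy measures is classical [17, 11, 5], and Lemma 3 is an instance of that method. The last term in (ii) is bounded above as in empirical optimal transport [15, 12], using the entropy of convex functions [8]. The new ingredients are Proposition 1, which combines the first two tools, and the construction in Proposition 3.

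## 2 Preliminaries

**Notations** Throughout, $1<p<\infty$, $\alpha\in(0,1]$, and $|\cdot|$ is the Euclidean norm. We write $\nu f=\mathbb E_\nu[f]$ and

$$s=1+\alpha,\qquad p_-=p\wedge2,\qquad p_+=p\vee2,\qquad\gamma=\alpha/(p_+-1).$$

For independent $X_l\sim\mathbb P$ and uniform signs $\sigma_l$, let $\mathfrak R_m(\mathscr F)=\mathbb E\sup_f\frac1m\sum_{l\le m}\sigma_lf(X_l)$. This is non-increasing in $m$. All our statements concern this distribution-dependent complexity, not its supremum over samples.

**Assumption 1.** *$\mathbb P$ has a positive density $\pi$ on $\mathbb R^d$, and $\log\pi$ is $b$-Lipschitz.*

**Assumption 2.** *Each $f\in\mathscr F$ satisfies $|f|\le M$, $|\nabla f|\le L$ and $|\nabla f(x)-\nabla f(y)|\le h|x-y|^\alpha$.*

**Assumption 2′.** *Each $f\in\mathscr F$ is $L$-Lipschitz, satisfies $|f|\le M$, and is $h$-weakly convex, meaning that $f+\frac h2|\cdot|^2$ is convex. In this case we set $\alpha=1$.*

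**Assumption 3.** *$\|\nabla f\|_{L^q(\mathbb P)}\ge\eta>0$ for each $f\in\mathscr F$.*

Assumptions 2 and 3 are the smooth case of the setting of [2], while Assumption 1 is additional. Assumption 2′ follows from Assumption 2 with $\alpha=1$, and it also allows convex kinks.

**Robust envelopes** For $t>0$ define

$$c_t(z)=\frac{|z|^p}{p\,t^{p-1}},\qquad Q_tf(x)=\sup_y\{f(y)-c_t(y-x)\},$$

and let $Q_0f=f$. Put

$$\ell=L^q/q,\qquad t_0=\varrho(pL)^{1-q},\qquad t_1=2qL\varrho/\eta^q.$$

We call $\varrho$ *admissible* if $h(t_1L^{q-1})^s\le L\varrho$. This holds for all $\varrho$ below a threshold independent of $n$ and $d$. For admissible $\varrho$, duality gives (Lemma 1)

$$\mathrm{Gap}_n(\mathscr F;\varrho)\le\mathbb E\sup_{f\in\mathscr F,\ t_0\le t\le t_1}|(\mathbb P_n-\mathbb P)Q_tf|.\tag{2}$$

**Root-$n$ classes** In the *cube setting*, $d\ge5$ and $\mathbb P$ satisfies Assumption 1 with a density that is constant on $[0,1]^d$. Let $\mathfrak C$ be the collection of all classes $\mathscr F$ whose members vanish outside $[0,1]^d$, which satisfy Assumptions 2 and 3 with $M=L=h=1$, and for which

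$$\mathfrak R_m(\mathscr F)\le m^{-1/2}\quad\text{for all }m\ge1.$$

Here $\eta$ is any fixed number in $(0,\eta_0]$, where $\eta_0=\eta_0(d,p,\alpha,\mathbb P)>0$ is specified in Section 4. In this setting, constants may depend on $d,p,\alpha,\mathbb P,\eta$, but not on $n$, $\varrho$ or $\mathscr F$. We assume $\varrho\le\varrho_0$ for a sufficiently small constant $\varrho_0$.

## 3 Robust Envelopes and Rademacher Complexity

We first bound the right side of (2). Fix a random vector $U$ with a smooth even density supported in the unit ball, and write $f_w=\mathbb Ef(\cdot+wU)$. For $H\ge0$ and $w\ge0$, define

$$K=e^{b(t_1L^{q-1}+w)}\times\begin{cases}\big(1+(q-1)L^{q-2}Ht_1\big)^d,&p\le2,\\ C_d\big(1+t_1H^{q-1}w^{q-2}\big)^d,&p>2.\end{cases}\tag{3}$$

In the second case we require $H,w>0$, and $C_d\ge1$ depends only on $d$.

**Proposition 1.** *Let Assumption 1 hold. Suppose that each $f\in\mathscr F$ is $L$-Lipschitz with $|f|\le M$, that $f_w$ is $H$-weakly convex, and that $\|f_w-f\|_\infty\le\epsilon$. Then*

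$$\mathbb E\sup_{f\in\mathscr F,\ 0<t\le t_1}|(\mathbb P_n-\mathbb P)Q_tf|\le48K\,\mathfrak R_{\lceil Kn\rceil}(\mathscr F)+\frac{M+10\ell t_1}{\sqrt n}+8\epsilon.$$

The usual contraction principle does not apply here, because $Q_tf(x)$ evaluates $f$ at a point that depends on $f$. A Poisson interpolation reduces the problem to a single function, namely a maximum of members of the class shifted by constants. Such a maximum is still weakly convex, and the best attack on it raises the data density by a factor of at most $K$.

For root-$n$ classes we also use two entropy bounds. Let $\mathcal N(\epsilon;\mathscr G)$ be the covering number in the supremum norm.

**Proposition 2.** *In the cube setting, let $\mathscr F\in\mathfrak C$ and $\mathscr G=\{Q_tf:f\in\mathscr F,\ t_0\le t\le t_1\}$. For $0<\epsilon\le2$,*

$$\log\mathcal N(\epsilon;\mathscr G)\le C\min\Big\{\epsilon^{-1-\frac d{2s}}\log^2(4/\epsilon),\ (\epsilon\varrho^{p_--1})^{-d/p_-}\Big\}.$$

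## 4 Classes with Small Complexity and a Large Gap

We work in the cube setting. Fix smooth functions $\beta\not\equiv0$ and $\chi$ with disjoint compact supports in $(0,1)^d$, such that $\chi(y)=y_1$ on some cube $D$. Take $\beta$ and $g_0\in(0,1]$ so small that $\beta+g\chi$ satisfies Assumption 2 with $M=L=h=\frac12$ for all $g\in[0,g_0]$. Set $\eta_0=\|\nabla\beta\|_{L^q(\mathbb P)}$.

We cover $D$ with hills of radius $r$. Each hill has a flat top of radius $w$, which carries a cap of height about $w^s$ pointing up or down. The losses differ only in the signs of the caps. The caps occupy little volume, so the class has small complexity. The slopes of the hills, however, lead the adversary to move a constant fraction of the data toward the tops. The tilt $g$ tunes the cost of this motion, which has order

$$\theta=\varrho^{1-p}r^2(\varrho g^{q-1}+r)^{p-2}.\tag{4}$$

**Proposition 3.** *There are constants $c,C_1>0$ with the following property. Suppose that $w,r>0$ and $g\in[0,g_0]$ satisfy*

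(a) $4w\le r\le\min\{\varrho,\ n^{-1/d}/C_1\}$;

(b) $C_1w^s\le\theta\le rw^\alpha/C_1$;

(c) $C_1\,n\,w^{2s}(w/r)^d\le1$.

*Then some $\mathscr F\in\mathfrak C$ has $\mathrm{Gap}_n(\mathscr F;\varrho)\ge cw^s$. If $g=0$, the function $|\nabla f|$ is the same for all $f\in\mathscr F$.*

Condition (b) says that climbing the nearest hill is cheap, while travelling to another one costs more than a cap is worth. Condition (c) controls the Rademacher complexity. All members of the class have the same adversarial loss, and the proof shows that the lower bound is realized by the minimizer of (WO).

## 5 Generalization Bounds in the Adversarial Setting

### 5.1 Fixed Dimension

Taking $w=0$ in Proposition 1 and using (2) proves our first theorem.

**Theorem 1.** *Let $1<p\le2$, let Assumptions 1, 2′ and 3 hold, and let $\varrho$ be admissible. With $K=e^{bt_1L^{q-1}}(1+(q-1)L^{q-2}ht_1)^d$,*

$$\mathrm{Gap}_n(\mathscr F;\varrho)\le48K\,\mathfrak R_{\lceil Kn\rceil}(\mathscr F)+\frac{M+10\ell t_1}{\sqrt n}.$$

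The bound contains neither $\mathfrak R_n(\partial\mathscr F_q)$ nor a persistent remainder. Moreover $K\le e^{C(b+d)\varrho}$ with $C=C(p,L,h,\eta)$, so $K$ is bounded independently of the dimension when $\varrho\le1/(b+d)$. By McDiarmid's inequality, each of our upper bounds also holds with probability $1-e^{-x}$ after adding $M\sqrt{2x/n}$.

The next theorem is our main result. Define

$$\Gamma_1=\Big(\frac{\varrho^d}n\Big)^{\frac s{2s+(1-\gamma)d}},\qquad\Gamma_2=n^{-\frac{2s}{2s+d}},\qquad\Gamma_3=\varrho^{1-p_-}n^{-p_-/d}.$$

**Theorem 2.** *In the cube setting, for all $n\ge2$ and $0<\varrho\le\varrho_0$,*

$$c\big(n^{-1/2}+\min\{\Gamma_1,\Gamma_2,\Gamma_3\}\big)\le\sup_{\mathscr F\in\mathfrak C}\mathrm{Gap}_n(\mathscr F;\varrho)\le C\big(n^{-1/2}+\min\{\Gamma_1,\Gamma_2\log n,\Gamma_3\}\big).$$

*For $p=2$, the lower bound is attained by a class, depending on $n$ and $\varrho$, for which $\partial\mathscr F_q$ is a singleton. For $p>2$ the same is true after replacing $\Gamma_3$ by $\varrho^{1-p}n^{-p/d}$.*

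At a fixed radius, the worst-case gap is therefore $O(n^{-1/2})$ exactly when $\gamma=1$, that is, when $\alpha=1$ and $p\le2$. Otherwise its exponent is $O(1/d)$. In particular, Theorem 1 extends neither to $\alpha<1$ nor to $p>2$.

All three terms occur. For $p=2$, fixed $\varrho$ and large $n$, the smallest is $\Gamma_3$ when $\alpha d<2s$. For large $d$, it is $\Gamma_2$ when $\alpha<\frac12$ and $\Gamma_1$ when $\alpha>\frac12$.

Theorem 2 also identifies the best remainder that is independent of $n$, as the one in (1) is.

**Corollary 1.** *In the cube setting, let $\gamma<1$. For every sufficiently large constant $A$, as $\varrho\to0$,*

$$\sup_{n\ge2}\ \sup_{\mathscr F\in\mathfrak C}\big\{\mathrm{Gap}_n(\mathscr F;\varrho)-An^{-1/2}\big\}\asymp\varrho^{\frac{1+\alpha}{1-\gamma}}.$$

**Remark 1.** Let $\alpha=1$ and $p\le2$. Add to $\beta$ a collection of $n$ disjoint caps with free signs, radius $w\asymp n^{-2/(4+d)}$ and height of order $w^2$. With small enough constants this class lies in $\mathfrak C$, because $\sqrt m\,\mathfrak R_m\le Cnw^{2+d/2}$. It has $2^n$ members separated by order $w^2$ in the supremum norm. Entropy integrals in that norm therefore give nothing better than $n^{-4/(4+d)}$, whereas Theorem 1 gives $n^{-1/2}$.

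### 5.2 High Dimension

**Theorem 3.** *Let $p=2$. There are $c,C,\varrho_0>0$, depending only on $\alpha$, such that the following holds whenever $n\ge1$, $0<\varrho\le\varrho_0$ and $d\ge C\varrho^{-2}\log(2n)$. There exist $\mathbb P$ and a finite class $\mathscr F$ satisfying Assumptions 1, 2 and 3 with $b=1$, $M=L=2$, $h=3$, $\eta=\frac12$, such that*

$$\mathfrak R_m(\mathscr F)\vee\mathfrak R_m(\partial\mathscr F_2)\le m^{-1/2}\ \text{ for all }m,\qquad\mathrm{Gap}_n(\mathscr F;\varrho)\ge c\varrho^{1+\alpha}.$$

Hence, for $p=2$, no dimension-free version of (1) has a remainder of smaller order. For $\alpha=1$ and large $d\varrho^2$, the theorem also shows that a bound of the form $K(\mathfrak R_n(\mathscr F)+n^{-1/2})$ requires $K\ge c\varrho^2e^{cd\varrho^2}$. At a fixed radius, the exponential factor in Theorem 1 is thus unavoidable.

## 6 Concluding Remarks

In the fixed-dimensional setting studied here, the worst-case price of robustness depends on how strongly the adversary can concentrate the data. Gradient norms need not detect this concentration. Several questions remain. We have not treated $p=1$ or $p=\infty$, and we have not closed the gap between the exponents $d\varrho$ and $d\varrho^2$ in Theorems 1 and 3. For $p\ne2$ we do not know whether a small $\mathfrak R_n(\partial\mathscr F_q)$ improves the rate in Theorem 2. Finally, our lower bounds concern the generalization gap, as does (1), and not the excess risk of arbitrary learners.

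# Supplementary Material

## A Auxiliary Results

We use the following known facts.

**(F1) Duality** [7]. For bounded continuous $f$, the worst-case loss over the ball of radius $\varrho$ around $\nu$ equals $\inf_{t>0}V_\nu(t)$, where $V_\nu(t)=\varrho^p/(pt^{p-1})+\nu Q_tf$.

**(F2) Dudley's bound.** If the members of $\mathscr G$ are bounded by $1$, then for $0<\delta\le2$,

$$\mathbb E\sup_{g\in\mathscr G}|(\mathbb P_n-\mathbb P)g|\le C\delta+\frac C{\sqrt n}\int_\delta^2\sqrt{1+\log\mathcal N(\epsilon;\mathscr G)}\,d\epsilon.$$

**(F3) Fat-shattering** ([1]; [3, Theorem 12.8]). If a subset of $[-1,1]^N$ shatters at most $v$ coordinates with margin $\delta\le1$, its $\ell_\infty$ metric entropy at scale $4\delta$ is at most $C(1+v)\log^2(2N/\delta)$.

**(F4) Convex functions** [8]. On a fixed cube in $\mathbb R^d$, the convex $\Lambda$-Lipschitz functions bounded by $\Lambda$ have metric entropy at most $C(\Lambda/\epsilon)^{d/2}$ at scale $\epsilon$ in the supremum norm.

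**(F5) Moments.** Let $W$ be a sum of independent centered variables bounded by $a$, with $v=\mathbb EW^2\ge ca^2$. Then $\mathbb E|W|\ge c'\sqrt v$. Indeed, $\mathbb EW^4\le3v^2+a^2v$, and Hölder's inequality gives $\mathbb E|W|\ge v^{3/2}(\mathbb EW^4)^{-1/2}$.

**Lemma 1.** *Let $f$ be bounded and $L$-Lipschitz.*

(i) *Every maximizer in $Q_tf(x)$ lies within $tL^{q-1}$ of $x$. Also $0\le Q_tf-Q_{t'}f\le\ell(t-t')$ for $0\le t'\le t$.*

(ii) *Let Assumption 3 and either Assumption 2 or 2′ hold, and let $\varrho$ be admissible. Then $V_{\mathbb P}$ attains its infimum in $[t_0,t_1]$, and*

$$|\mathcal L_n^{\sf wo}(f)-\mathcal L^{\sf adv}(f)|\le\Delta:=\sup_{t_0\le t\le t_1}|(\mathbb P_n-\mathbb P)Q_tf|.$$

*Proof.* (i) Moving a maximizer $y$ toward $x$ lowers the cost at rate $(|y-x|/t)^{p-1}$, so this rate is at most $L$. The envelope increases with $t$ because $c_t$ decreases. For the upper bound, write $Q_tf(x)=\sup_z\{f(x+tz)-t|z|^p/p\}$ and use $L|z|-|z|^p/p\le\ell$.

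(ii) The point $\bar t=\varrho L^{1-q}$ lies in $[t_0,t_1]$. By (i), for every $\nu$ and every $t\le t_0$,

$$V_\nu(\bar t)\le\nu f+L\varrho\le V_\nu(t).$$

So both infima may be restricted to $t\ge t_0$. Testing with $z=|\nabla f(x)|^{q-2}\nabla f(x)$ at points of differentiability gives

$$\mathbb PQ_{t_1}f\ge\mathbb Pf+t_1\eta^q/q-h(t_1L^{q-1})^s\ge\mathbb Pf+L\varrho\ge V_{\mathbb P}(\bar t).$$

Thus $V_{\mathbb P}(t)\ge V_{\mathbb P}(\bar t)$ for $t\ge t_1$, which proves attainment. It follows that $\mathcal L_n^{\sf wo}(f)\le\mathcal L^{\sf adv}(f)+\Delta$. Conversely, $V_{\mathbb P_n}\ge\mathcal L^{\sf adv}(f)-\Delta$ on $[t_0,t_1]$. For $t>t_1$ we have $V_{\mathbb P_n}(t)\ge\mathbb P_nQ_{t_1}f\ge\mathcal L^{\sf adv}(f)-\Delta$. ∎

## B Proofs for Section 3

### B.1 Proof of Proposition 1

**Lemma 2.** *Let Assumption 1 hold. Let $u\in C^2$ be bounded, $L$-Lipschitz and $H$-weakly convex, and let $0<t\le t_1$. Let $T(x)$ be a Borel choice of maximizer in $Q_tu(x)$. If $X\sim\mathbb P$ is independent of $U$, then the law of $T(X)+wU$ is at most $K\mathbb P$, with $K$ as in (3).*

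*Proof.* Put $J(v)=|v|^{q-2}v$ and $S(y)=y-tJ(\nabla u(y))$. Since $tJ$ is the inverse of $\nabla c_t$, first-order optimality gives $S(T(x))=x$. Let $E$ be the closed set of points $y$ that are maximizers in $Q_tu(S(y))$. For every Borel set $B$,

$$\{x:T(x)\in B\}\subset S(E\cap B).$$

Let $y\in E$ and $v=\nabla u(y)\ne0$. The matrix $A=t\,DJ(v)$ is the inverse of $\nabla^2c_t(y-S(y))$, and its eigenvalues are among $t|v|^{q-2}$ and $(q-1)t|v|^{q-2}$. Weak convexity and second-order optimality give $-HI\preceq\nabla^2u(y)\preceq A^{-1}$. The matrix $DS=I-A\nabla^2u$ is similar to $I-A^{1/2}\nabla^2u\,A^{1/2}$, so

$$0\le\det DS(y)\le(1+H\|A\|)^d.\tag{5}$$

Suppose $p\le2$. Then $S$ is $C^1$. Inequality (5) also holds at $v=0$: the same argument applies if $q=2$, and $DS=I$ if $q>2$. Since $|S(y)-y|\le tL^{q-1}$, the area formula gives

$$\Pr\{T(X)\in B\}\le\int_{E\cap B}\pi(S(y))\det DS(y)\,dy\le e^{btL^{q-1}}\big(1+(q-1)L^{q-2}Ht\big)^d\,\mathbb P(B).$$

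Adding $wU$ costs at most a further factor $e^{bw}$.

Suppose $p>2$, and let $B$ be a ball with center $y_0$ and radius $w$. The map $S$ sends $B\cap\{|\nabla u|\le Hw\}$ into a ball of radius $w+t(Hw)^{q-1}$. On the rest of $E\cap B$ we have $\|A\|\le t(Hw)^{q-2}$. By (5) and the area formula,

$$\operatorname{vol}S(E\cap B)\le2(1+tH^{q-1}w^{q-2})^d\operatorname{vol}B.$$

On this image, $\pi\le e^{b(tL^{q-1}+w)}\pi(y_0)$. The density of $T(X)+wU$ at $y_0$ is at most $Cw^{-d}\Pr\{T(X)\in B\}$, and the claim follows. ∎

**Lemma 3.** *Let $I$ be finite, and let $\nu_0,\nu_1$ be finite measures of bounded support on $\mathbb R^I$. Let $Z_k$ be the centered compound Poisson vector with Lévy measure $\nu_k$. Suppose that, for every $j\in I$ and every $z\in\mathbb R^I$ with $z\le0$ and $z_j=0$,*

$$\int\max_i(z_i+a_i-a_j)\,\nu_0(da)\le\int\max_i(z_i+a_i-a_j)\,\nu_1(da).$$

*Then $\mathbb E\max_iZ_{0,i}\le\mathbb E\max_iZ_{1,i}$.*

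*Proof.* Let $\Phi(z)=\mathbb E\max_i(z_i+\delta G_i)$, with independent standard Gaussians $G_i$. This function is smooth with bounded derivatives, and $\partial_j\Phi(z)$ is the probability that $j$ is the maximizing index. Define

$$\mathcal A_k\Phi(z)=\int\big[\Phi(z+a)-\Phi(z)-\nabla\Phi(z)\cdot a\big]\nu_k(da).$$

Apply the hypothesis to $z+\delta G$ minus its largest coordinate, and average over $G$. This gives $\mathcal A_0\Phi\le\mathcal A_1\Phi$.

Let $Z_0(\cdot)$ and $Z_1(\cdot)$ be independent centered compound Poisson processes with these Lévy measures. Their generators are $\mathcal A_0$ and $\mathcal A_1$. For $Y_\lambda=Z_0(1-\lambda)+Z_1(\lambda)$ we obtain

$$\tfrac d{d\lambda}\mathbb E\Phi(Y_\lambda)=\mathbb E(\mathcal A_1\Phi-\mathcal A_0\Phi)(Y_\lambda)\ge0.$$

Integrate over $[0,1]$ and let $\delta\to0$. ∎

*Proof of Proposition 1.* The envelopes are uniformly bounded and uniformly Lipschitz. By separability it suffices to treat finitely many pairs $(f_i,\tau_i)$ with $0<\tau_i\le t_1$. Subtracting a constant from $f_i$ does not change $(\mathbb P_n-\mathbb P)Q_tf_i$, so from now on $f_i$ denotes a member of $\mathscr F$ minus its mean. Write $\tilde f_i=(f_i)_w$, and fix one choice of the sign $\pm$.

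*Step 1: a common value of $t$.* Let $z\le0$, $z_j=0$ and $Q=Q_{\tau_j}$. We claim that

$$\mathbb P\max_i\{z_i\pm(Q\tilde f_i-Q\tilde f_j)\}\le K\,\mathbb P\max_i\{z_i\pm(f_i-f_j)\}.\tag{6}$$

Let $F\ge0$ be the maximum on the right. For the plus sign take $u=\max_i(\tilde f_i+z_i)$ and $v=\tilde f_j$. For the minus sign take $u=\tilde f_j$ and $v=\min_i(\tilde f_i-z_i)$. In both cases $u$ is bounded, $L$-Lipschitz and $H$-weakly convex. Monotonicity of $Q$ bounds the left integrand by $Qu-Qv$, and Jensen's inequality gives $u-v\le F_w$.

Let $T$ select maximizers for the smooth function $u_\delta$, which is within $L\delta$ of $u$. Using $T(x)$ as a competitor in $Qv(x)$ gives

$$Qu(x)-Qv(x)\le(u-v)(T(x))+2L\delta.$$

By Lemma 2, the expectation of the right side is at most $K\,\mathbb PF+2L\delta$. Letting $\delta\to0$ proves (6).

*Step 2: varying $t$.* Lemma 1(i) gives $\pm(Q_{\tau_i}\tilde f_i-Q_{\tau_j}\tilde f_i)\le\ell\,(\pm(\tau_i-\tau_j))_+$. Split $z$ into two halves and apply (6) to $z/2$. This yields

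$$\mathbb P\max_i\{z_i\pm(Q_{\tau_i}\tilde f_i-Q_{\tau_j}\tilde f_j)\}\le\frac K2\mathbb P\max_i\{z_i\pm2(f_i-f_j)\}+\frac12\max_i\{z_i\pm2\ell(\tau_i-\tau_j)\}.$$

The positive part could be dropped because $z\le0$ and the last maximum is nonnegative. Hence Lemma 3 applies to

$$\nu_0=n\operatorname{Law}\big((\pm Q_{\tau_i}\tilde f_i(X))_i\big),\qquad\nu_1=\tfrac{Kn}2\operatorname{Law}\big((\pm2f_i(X))_i\big)+\tfrac n2\,\boldsymbol\delta_{(\pm2\ell\tau_i)_i}.$$

*Step 3: returning to a fixed sample size.* Let $S_k=\mathbb E\max_i\sum_{l\le k}\pm f_i(X_l)$. This sequence is nonnegative, nondecreasing and subadditive. By symmetrization, $S_k\le2k\mathfrak R_k(\mathscr F)$. With $m=\lceil Kn\rceil$ we have $S_k\le(1+k/m)S_m$. Averaging over $k\sim\mathrm{Poisson}(Kn/2)$ gives

$$\mathbb E\max_iZ_{1,i}\le3S_m+2\ell t_1\sqrt{n/2}\le6m\mathfrak R_m(\mathscr F)+\ell t_1\sqrt{2n}.$$

Define $S'_k$ in the same way for the centered versions of $Q_{\tau_i}\tilde f_i$. We have $|\mathbb PQ_{\tau_i}\tilde f_i|\le\ell t_1+\epsilon$, and a $\mathrm{Poisson}(n)$ variable is at least $n$ with probability at least $\frac12$. Therefore

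$$\mathbb E\max_iZ_{0,i}\ge\tfrac12S_n'-(\ell t_1+\epsilon)\sqrt n.$$

Put $W_i=(\mathbb P_n-\mathbb P)Q_{\tau_i}f_i$. Replacing $\tilde f_i$ by $f_i$ costs at most $2\epsilon$, and $m\le2Kn$. Hence

$$\mathbb E\max_i(\pm W_i)\le24K\mathfrak R_m(\mathscr F)+5\ell t_1/\sqrt n+4\epsilon.$$

Finally, $\max_i|W_i|\le|W_1|+\max_iW_i+\max_i(-W_i)$ and $\mathbb E|W_1|\le M/\sqrt n$. ∎

### B.2 Proof of Proposition 2

*First bound.* Let $w=1/k$ for an integer $k\ge2$. Around each point of $w\mathbb Z^d\cap(0,1)^d$ place a centered cube of side $w$, and let $\bar f_j$ be the average of $f$ over the $j$th cube. This average is within $Cw^s$ of the value at the center. Multilinear interpolation on the grid has error at most $Cw^s$, and the losses vanish on the boundary. So for $f,f'\in\mathscr F$,

$$\|f-f'\|_\infty\le\max_j|\bar f_j-\bar f'_j|+Cw^s.$$

Suppose the vectors $\bar f$ shatter a set $V$ of coordinates with margin $w^s$. A sample of size $m=w^{-d}$ hits each small cube with the same probability $\lambda\ge c$. In the Rademacher sum, keep only the first sample point in each cube of $V$. Then average over its position in that cube, and then over which cubes are hit. By Jensen's inequality, none of these operations increases the expected supremum. Therefore

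$$w^{-d/2}\ge m\mathfrak R_m(\mathscr F)\ge\lambda\,\mathbb E\sup_f\sum_{j\in V}\sigma_j\bar f_j\ge\lambda|V|w^s.$$

Thus $|V|\le Cw^{-s-d/2}$, and (F3) with $w^s\asymp\epsilon$ gives the first bound for $\mathscr F$. It passes to $\mathscr G$ because $Q_t$ is non-expansive in the supremum norm and Lipschitz in $t$.

*Second bound.* We have $t\asymp\varrho$ and may assume $t\le1$. By Lemma 1(i), $Q_tf$ vanishes outside $[-1,2]^d$.

Let $p\ge2$. For $|x-x_0|\le t$, the supremum in $Q_tf(x)$ can be restricted to $|y-x_0|\le2t$. On $\{|z|\le3t\}$ we have $\nabla^2c_t\preceq(C/t)I$. So $Q_tf$ is $(C/t)$-weakly convex locally, and hence globally.

Let $p<2$. Replace $c_t(z)$ by $(|z|^2+\delta^2)^{p/2}/(pt^{p-1})$, where $\delta^p=\epsilon t^{p-1}$. This changes the envelope by at most $\epsilon$, and the new cost has Hessian at most $\epsilon\delta^{-2}I$.

In both cases $Q_tf$ is within $\epsilon$ of a uniformly bounded, $1$-Lipschitz, $\Lambda$-weakly convex function, where $\Lambda=C\epsilon(\epsilon\varrho^{p_--1})^{-2/p_-}\ge1$. Add $\Lambda|x|^2/2$ and apply (F4). ∎

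## C Proof of Proposition 3

*Step 1: hills.* Put $\epsilon=w^s/16$. Let $\omega$ be the continuous function that is $0$ on $[0,w]\cup[r,\infty)$, equal to $1$ on $[2w,r-w]$, and affine on the two remaining intervals. Define

$$H_\pm(y)=\frac\epsilon w\int_{|y|}^\infty\omega(\rho)\,d\rho\ \pm\ \epsilon\Big(1-\frac{|y|^2}{w^2}\Big)_+^2.$$

We call the second term the cap. The first term is constant on the support of the cap, so $|\nabla H_+|=|\nabla H_-|$. With $\mathsf T=H_+(0)$, we have $H_\pm\le\mathsf T$ and

$$H_-(y)\le\mathsf T-\epsilon-\frac\epsilon w(|y|-2w)_+\qquad\text{for }|y|\le r/2.\tag{7}$$

Let $N\ge2$ be an integer constant, to be fixed in Step 2. An *array* is a sum $G=\sum_{z\in2r\mathbb Z^d}H_\pm(\cdot-z)$ in which the minus sign occurs only at points of $2Nr\mathbb Z^d$. The summands have non-overlapping supports. The gradient of any subsum is bounded by $2\epsilon/w$ and is $8\epsilon/w^2$-Lipschitz, so its $\alpha$-Hölder constant is at most $8\epsilon/w^s=\frac12$. Every subsum therefore satisfies Assumption 2 with $M=L=h=\frac12$.

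*Step 2: envelopes of arrays are local.* The following estimates are uniform in $t\in[t_0,t_1]$, where $t\asymp\varrho$. Let $a=tg^{q-1}e_1$, so that $\nabla c_t(a)=ge_1$. Define the nonnegative convex function

$$B(z)=c_t(a+z)-c_t(a)-gz_1.$$

Taylor's formula gives

$$B(z)\asymp t^{1-p}|z|^2\int_0^1(1-\lambda)|a+\lambda z|^{p-2}d\lambda\asymp t^{1-p}|z|^2(|a|+|z|)^{p-2}.$$

The second comparison is immediate when $|z|\le|a|/2$. Otherwise it follows from $\big|\lambda|z|-|a|\big|\le|a+\lambda z|\le3|z|$ and $p-2>-1$. Comparing with (4), we get

$$B(z)\ge c\theta|z|/r\ \text{ if }|z|\ge r/4,\qquad B(z)\le C\theta|z|/r\ \text{ if }|z|\le3\sqrt d\,r.\tag{8}$$

Convexity then gives $|\nabla B(z)|\le C\theta/r$ for $|z|\le r$.

For an array $G$, put $\mathcal BG(\xi)=\sup_y\{G(y)-B(y-\xi)\}$. Every $\xi$ lies within $3\sqrt d\,r$ of a lattice point outside $2Nr\mathbb Z^d$, and $G$ takes its maximum $\mathsf T$ there. By (8), all maximizers satisfy $|y-\xi|\le N_0r$, with a constant $N_0$ independent of $N$. Fix $N\ge N_0+2$. Then $\mathcal BG(\xi)$ depends on the sign at $z\in2Nr\mathbb Z^d$ only if $|\xi-z|<Nr$. In particular, it depends on at most one sign.

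Let $G_+$ be the all-plus array, let $G_-$ have its only minus at the origin, and put $\psi=\mathcal BG_+-\mathcal BG_-$. Then $0\le\psi\le2\epsilon$, the function $\psi$ vanishes for $|\xi|\ge Nr$, and every array satisfies

$$\mathcal BG=\mathcal BG_+-\sum_{z\text{ with a minus sign}}\psi(\cdot-z).\tag{9}$$

*Step 3: one sign affects a ball of radius comparable to $r$.* We claim that, for a constant $c_0\in(0,\frac14]$ and all sufficiently large $C_1$,

$$\psi(\xi)\ge\epsilon/2\qquad\text{for }|\xi|\le c_0r.\tag{10}$$

Taking $y=0$ gives $\mathcal BG_+(\xi)\ge\mathsf T-B(-\xi)$. By the upper bound in (b), $|\nabla B(-\xi)|\le\epsilon/(4w)$. For $|y|\le r/2$, inequality (7) and convexity of $B$ give

$$G_-(y)-B(y-\xi)\le\mathsf T-B(-\xi)-\epsilon-\frac\epsilon w(|y|-2w)_++\frac{\epsilon|y|}{4w}\le\mathsf T-B(-\xi)-\frac\epsilon2.$$

For $|y|>r/2$ we have $|y-\xi|\ge r/4$. If $c_0$ is small, (8) and the lower bound in (b) give $B(y-\xi)-B(-\xi)\ge c\theta\ge\epsilon$. Since $G_-\le\mathsf T$, this proves (10).

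*Step 4: the class.* Let $D'$ be the cube concentric with $D$ with half its side. By (a), the set $2Nr\mathbb Z^d\cap D'$ contains $2n$ disjoint groups of $k\asymp r^{-d}/n$ points each. For $\mathbf v\in\{\pm1\}^n$, give group $2i-1$ the sign $v_i$, group $2i$ the sign $-v_i$, and all other lattice points a plus. Call the resulting array $G_{\mathbf v}$. Let $f_{\mathbf v}$ be $\beta+g\chi$ plus those summands of $G_{\mathbf v}$ that are supported in $D$, and let $\mathscr F=\{f_{\mathbf v}\}$.

Assumption 2 holds by Step 1. Assumption 3 holds because $\nabla f_{\mathbf v}=\nabla\beta$ on the support of $\beta$. If $g=0$, then $|\nabla f_{\mathbf v}|$ does not depend on $\mathbf v$.

Write $f_{\mathbf v}=\bar f+\sum_iv_i\zeta_i$, where each $\zeta_i$ consists of $2k$ signed caps. Then $\mathbb P\zeta_i^2\le C\epsilon^2kw^d$, and by (c),

$$m\mathfrak R_m(\mathscr F)=\sum_{i=1}^n\mathbb E\Big|\sum_{l\le m}\sigma_l\zeta_i(X_l)\Big|\le Cn\epsilon\sqrt{mkw^d}\le C\sqrt{m\,n\,w^{2s}(w/r)^d}\le\sqrt m.$$

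So $\mathscr F\in\mathfrak C$.

*Step 5: the gap.* Take a fixed neighborhood of $D'$ whose closure lies in the interior of $D$. For $x$ in this neighborhood,

$$Q_tf_{\mathbf v}(x)=g(x_1+a_1)-c_t(a)+\mathcal BG_{\mathbf v}(x+a).$$

Indeed, the maximizers on both sides lie within $C\varrho$ of $x$, where $f_{\mathbf v}(y)=gy_1+G_{\mathbf v}(y)$. Outside this neighborhood, $Q_tf_{\mathbf v}$ does not depend on $\mathbf v$. By (9),

$$Q_tf_{\mathbf v}=F_t+\sum_{i=1}^nv_i\Psi_i,\qquad\Psi_i(x)=\frac12\Big(\sum_{z\in\text{group }2i-1}-\sum_{z\in\text{group }2i}\Big)\psi(x+a-z),$$

where $F_t$ does not depend on $\mathbf v$. The translates of $\psi$ are non-overlapping and supported in $D$, where the density is constant. Together with (10), this gives

$$\mathbb P\Psi_i=0,\qquad|\Psi_i|\le\epsilon,\qquad\mathbb P\Psi_i^2\ge c\epsilon^2kr^d\ge c\epsilon^2/n.$$

In particular, the dual function $V_{\mathbb P}$ on $[t_0,t_1]$ is the same for all $\mathbf v$. By Lemma 1 it has a common minimizer $t_*$. Using $t_*$ in the empirical dual, and then (F5), we obtain

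$$\mathbb E\max_{\mathbf v}\big[\mathcal L^{\sf adv}(f_{\mathbf v})-\mathcal L_n^{\sf wo}(f_{\mathbf v})\big]\ge\mathbb E\max_{\mathbf v}(\mathbb P-\mathbb P_n)Q_{t_*}f_{\mathbf v}=\sum_{i=1}^n\mathbb E|\mathbb P_n\Psi_i|\ge c\epsilon.\qquad∎$$

## D Proofs for Section 5

### D.1 Proof of Theorem 2

*Upper bound.* Let $0<w\le1$. Since $U$ is symmetric, $\|f_w-f\|_\infty\le w^s$. Differentiating the convolution gives $\|\nabla^2f_w\|\le H:=Cw^{\alpha-1}$. In both cases of (3) we then have $K\le C(1+\varrho w^{\gamma-1})^d$. Proposition 1 and (2) give

$$\mathrm{Gap}_n(\mathscr F;\varrho)\le C\Big(n^{-1/2}+n^{-1/2}(\varrho w^{\gamma-1})^{d/2}+w^s\Big).$$

The choice $w^s=\Gamma_1$ yields $C(n^{-1/2}+\Gamma_1)$.

Since $d\ge5$, the exponents $1+d/(2s)$ and $d/p_-$ in Proposition 2 both exceed $2$. Applying (F2) with $\delta=\Gamma_2$ and with $\delta=\Gamma_3$ gives the bounds $C\Gamma_2\log n$ and $C\Gamma_3$. The last bound is trivial if $\Gamma_3>2$.

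*Lower bound.* The singleton $\{\beta\}$ belongs to $\mathfrak C$. Let $t_*$ be its population dual minimizer. Since $\|Q_{t_*}\beta-\beta\|_\infty\le t_1$, the variance of $Q_{t_*}\beta$ is bounded below for small $\varrho_0$. By (F5), the gap is at least $\mathbb E((\mathbb P-\mathbb P_n)Q_{t_*}\beta)_+\ge cn^{-1/2}$.

It remains to treat the case $\Gamma:=\min_i\Gamma_i\ge An^{-1/2}$ for a large constant $A$. Put

$$w=c_2\Gamma^{1/s},\qquad r=c_1\min\{\varrho w^\gamma,\ n^{-1/d}\}.$$

We choose $c_1$ small, then $c_2$ small, and then $A$ large, and we verify the conditions of Proposition 3. Since $\Gamma\le\Gamma_1\wedge\Gamma_2$,

$$nw^{2s}(w/r)^d=c_1^{-d}\max\big\{n\varrho^{-d}w^{2s+(1-\gamma)d},\ n^2w^{2s+d}\big\}\le c_1^{-d}c_2^{2s}.$$

This gives (c). Rearranging the same inequality gives

$$(r/w)^d\ge c_1^dn\Gamma^2\ge c_1^dA^2.\tag{11}$$

So (a) holds, and the interval $[C_1w^s,\ rw^\alpha/C_1]$ in (b) is nonempty.

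The quantity $\theta$ is continuous in $g$. It equals $\varrho(r/\varrho)^p$ at $g=0$ and has order $\varrho(r/\varrho)^2$ at $g=g_0$. Denote these two values, in the appropriate order, by $\theta'\asymp\varrho(r/\varrho)^{p_+}$ and $\theta''\asymp\varrho(r/\varrho)^{p_-}$. By continuity, (b) holds for some $g$ once we show that $\theta'\le rw^\alpha/C_1$ and $\theta''\ge C_1w^s$.

Since $\gamma(p_+-1)=\alpha$, we have $\theta'\le Cr(r/\varrho)^{p_+-1}\le Cc_1rw^\alpha$. This gives the first inequality for small $c_1$. For the second there are two cases.

- If $r=c_1n^{-1/d}$, then $\theta''\ge c\,c_1^{p_-}\Gamma_3\ge c\,c_1^{p_-}c_2^{-s}w^s$, which suffices for small $c_2$.
- If $r=c_1\varrho w^\gamma$, then $\theta''\ge c\,r(r/\varrho)^{p_+-1}=c\,c_1^{p_+-1}(r/w)w^s$, which suffices for large $A$ by (11).

Proposition 3 now gives a gap of at least $c\Gamma$.

For $p\ge2$, we may instead fix $g=0$, so that $\theta=\varrho(r/\varrho)^p$. The same verification applies with $p$ in place of $p_-$ and with $\varrho^{1-p}n^{-p/d}$ in place of $\Gamma_3$. This proves the statements about $\partial\mathscr F_q$. ∎

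### D.2 Proof of Corollary 1

Put $R=\varrho^{s/(1-\gamma)}$ and $\lambda=2s/(2s+(1-\gamma)d)\in(0,1)$. Then $\Gamma_1=(n^{-1/2})^\lambda R^{1-\lambda}\le n^{-1/2}+R$, which gives the upper bound.

For the lower bound, take $n=\lceil(\delta R)^{-2}\rceil$ with a small constant $\delta$. As $\varrho\to0$, the quantity $\sqrt n\,\Gamma_1$ tends to $\delta^{\lambda-1}$, while $\sqrt n\,\Gamma_2$ and $\sqrt n\,\Gamma_3$ tend to infinity. Theorem 2 then bounds the supremum below by $(c\delta^\lambda-A\delta)R$. The coefficient is positive for small $\delta$. ∎

### D.3 Proof of Theorem 3

*The distribution.* Let $f_0(y)=\frac1d\sum_{k\le d}\cos(\sqrt d\,y_k)$. Its value, gradient and Hessian all have norm at most $1$. Let $\mathbb P$ be the convolution of the uniform law on $[0,R]^d$ with the density proportional to $e^{-|z|}$, where $R$ is a large multiple of the period of $\cos(\sqrt d\,\cdot)$. Assumption 1 holds with $b=1$. Under $\mathbb P$ the phases of the cosines are independent and uniform. So $\mathbb P|\nabla f_0|^2=\frac12$, and Hoeffding's inequality gives

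$$\mathbb P\{|f_0|\ge0.01\varrho\}\le2e^{-cd\varrho^2},\qquad\mathbb P\{|\nabla f_0|^2<\tfrac13\}\le e^{-cd}.$$

*The class.* Split $[0,R]$ into equal intervals $I_1,\dots,I_{2n}$. Let $\omega_i$ be smooth $[0,1]$-valued cutoffs supported in $I_i$, equal to $1$ at points of $I_i$ at distance at least $1$ from its endpoints, and with first two derivatives bounded by an absolute constant. Fix a smooth $\phi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0.01]$ and $1$ on $[0.02,\infty)$. With $\epsilon=c_3\varrho^s$, define

$$f_S(y)=f_0(y)-\epsilon\,\phi\big(f_0(y)/\varrho\big)\sum_{i\in S}\omega_i(y_1),\qquad S\subset\{1,\dots,2n\}.$$

The subtracted term has gradient at most $C\epsilon/\varrho$ and Hessian at most $C\epsilon/\varrho^2$. Its gradient therefore has $\alpha$-Hölder constant at most $Cc_3$. For small $c_3$, Assumptions 2 and 3 hold with the stated constants.

Each of $\mathscr F$ and $\partial\mathscr F_2$ consists of a fixed function plus the subset sums of $2n$ functions. These functions are bounded by $4$ and have non-overlapping supports in $\{f_0\ge0.01\varrho\}$. By the Cauchy–Schwarz inequality and the assumption on $d$, both classes satisfy

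$$m\mathfrak R_m\le4\sqrt{2nm\,\mathbb P\{f_0\ge0.01\varrho\}}\le\sqrt m.$$

*The gap.* Here $[t_0,t_1]=[\varrho/4,32\varrho]$. Take $\varrho_0\le1/64$ so small that $\varrho$ is admissible. Call $x$ *good* if $f_0(x)\ge-0.01\varrho$, $|\nabla f_0(x)|^2\ge\frac13$, and $x_1$ lies in some interval $I_{i(x)}$ at distance at least $2$ from its endpoints. For large $R$, the good points have probability at least $0.9$.

Let $x$ be good and $t\in[t_0,t_1]$. Testing with $y=x+t_0\nabla f_0(x)$ gives

$$Q_tf_0(x)\ge f_0(x)+t_0/6-t_0^2/2\ge0.03\varrho.$$

For any $S$, including the empty set, each maximizer $y$ in $Q_tf_S(x)$ therefore has $f_0(y)\ge0.03\varrho-\epsilon\ge0.02\varrho$. It also has $|y-x|\le2t_1\le1$. At all such points the subtracted term equals $\epsilon\mathbf 1\{i(x)\in S\}$. Hence

$$Q_tf_S(x)=Q_tf_0(x)-\epsilon\mathbf 1\{i(x)\in S\}.$$

At every $x$, good or not, we have $Q_tf_0-\epsilon\le Q_tf_S\le Q_tf_0$.

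Let $S$ collect the indices $i(X_l)$ of the good sample points, so that $|S|\le n$. Since $\mathbb P\{x_1\in I_i\}\le1/(2n)$, Lemma 1(ii) gives $\mathcal L^{\sf adv}(f_S)\ge\mathcal L^{\sf adv}(f_0)-0.6\epsilon$. Evaluating the empirical dual of $f_S$ at the population dual minimizer of $f_0$ gives $\mathbb E\mathcal L_n^{\sf wo}(f_S)\le\mathcal L^{\sf adv}(f_0)-0.9\epsilon$. Therefore $\mathrm{Gap}_n(\mathscr F;\varrho)\ge0.3\,c_3\varrho^{1+\alpha}$. ∎
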